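# Plug-and-play ADMM with exact Gaussian mixture denoisers is computationally universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play ADMM converges with a patch-based Gaussian mixture denoiser if the posterior weights are frozen, or if the exact denoiser is non-expansive. We show that arbitrarily little expansiveness lets the algorithm carry out any computation. Consider hyperspectral sharpening with any normalized blur, any subsampling, and any spectral response of rank at least three with a non-trivial kernel. Given $\varepsilon>0$ and a cellular automaton with a quiescent state, we construct a zero-mean mixture on multiband patches whose exact denoiser is $(1+\varepsilon)$-Lipschitz. For suitable penalty and data weights, two-block ADMM started at zero simulates the automaton, although its cost function is smooth and strongly convex, uniformly in the image size. For one fixed mixture, deciding convergence from the observed images is PSPACE-hard, and convergence can take exponentially long. It is undecidable whether a given object on a fixed background leads to convergence at every image size.

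## 1. Introduction

*Plug-and-play* (PnP) methods run a splitting algorithm, such as the *alternating direction method of multipliers* (ADMM), with a denoiser in place of a proximity operator [2]. Teodoro, Bioucas-Dias and Figueiredo [1] studied the patch-based *minimum mean squared error* (MMSE) denoiser of a *Gaussian mixture model* (GMM). They asked whether the iterates converge, whether the limit optimizes a cost function, and which function that is. They answered all three questions after freezing the posterior weights, which makes the denoiser linear. They also observed that the exact denoiser can be expansive, so their argument does not reach it.

For exact MMSE denoisers the cost function is known [3], and later work has supplied sufficient conditions for convergence. These require a strongly convex data term [4], a sufficiently light data term [5, 6], or a denoiser sufficiently close to the identity [5, 7, 8]. Another approach modifies the denoising step [9]. For general non-convex problems, Themelis and Patrinos [10] give step-size bounds and examples showing that they are tight. One might still hope that convergence follows once the denoiser is nearly non-expansive and the total cost is strongly convex. Failing that, one might hope for an algorithmic test.

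We rule out both possibilities for hyperspectral (HS) sharpening with at least three independent multispectral (MS) bands and a larger number of HS bands. There are three contributions: (i) with a purpose-built zero-mean GMM on multiband patches, and suitable weights, two-block PnP-ADMM simulates any cellular automaton with a quiescent state; (ii) it does so with a $(1+\varepsilon)$-Lipschitz denoiser, a strongly convex cost, and any prescribed relaxation parameter in $(0,2)$, and it tolerates small perturbations; (iii) for one fixed GMM, deciding convergence is PSPACE-hard, and convergence at all image sizes is undecidable. The Lipschitz threshold is sharp, since constant $1$ guarantees convergence.

Related results concern other dynamics. Stability of saturated linear systems is undecidable [11], and the simplex method [12] and online gradient descent [13] can encode PSPACE computations. Our use of two registers that take turns driving each other follows Branicky [14]. Robust simulation by analytic maps appears in [15]. The difficulty here is that the only nonlinearity is the gradient of a convex function, is almost non-expansive, and must come from a zero-mean mixture. Moreover, the algorithm has a single fixed point, so information cannot be stored in equilibria. We store it in oscillations.

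Sections 2 and 3 describe the algorithm and the denoiser. Section 4 proves the simulation theorem, Section 5 derives the hardness results, and Section 6 concludes.

## 2. Alternating direction method of multipliers

Images have $L$ bands and periodic boundaries. As in [1], a scene $Z$ is observed through
$$Y_h=ZBM+N_h,\qquad Y_m=RZ+N_m.$$
Here $B$ is a convolution whose kernel has $\ell^1$ norm at most $1$, $M$ selects a subset of the pixels, and $R$ is the spectral response. The data term is
$$f(X)=\tfrac12\|XBM-Y_h\|_F^2+\tfrac\lambda2\|RX-Y_m\|_F^2 .$$
With a denoiser $D$, a penalty $\rho>0$ and a relaxation parameter $h\in(0,2)$, PnP-ADMM reads
$$
\begin{aligned}
x^{(k+1)}&=\operatorname{prox}_{f/\rho}\bigl(v^{(k)}+u^{(k)}\bigr),\\
w^{(k+1)}&=h\,x^{(k+1)}+(1-h)v^{(k)}-u^{(k)},\\
v^{(k+1)}&=D\bigl(w^{(k+1)}\bigr),\qquad u^{(k+1)}=v^{(k+1)}-w^{(k+1)}.
\end{aligned}\tag{1}
$$
The usual algorithm has $h=1$, and $h<1$ damps it. For $k\ge1$ we have $w^{(k+1)}=\mathcal G(w^{(k)})$, where
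$$\mathcal G(w)=w+h\bigl[\operatorname{prox}_{f/\rho}(2D(w)-w)-D(w)\bigr].\tag{2}$$

**Theorem 1** (Eckstein and Bertsekas [16]). *Suppose that $D=\operatorname{prox}_\phi$, with $\phi$ closed, proper and convex, and that $f+\rho\phi$ has a minimizer. Then $x^{(k)}$ converges to a minimizer.*

## 3. Plug-and-play priors

### 3.1. GMM-based denoising

Let $P_i$ extract all bands of the square patch of $n_p$ pixels centred at pixel $i$, so that $\sum_iP_i^TP_i=n_pI$. Throughout, a GMM is a finite mixture $\sum_j\alpha_j\mathcal N(0,C_j)$ with $C_j\succ0$. Under noise of variance $\sigma^2$, a patch has density $p_\sigma=\sum_j\alpha_j\mathcal N(0,C_j+\sigma^2I)$. Its MMSE estimate is
$$\hat x(y)=\sum_j\beta_j(y)\,C_j(C_j+\sigma^2I)^{-1}y=y+\sigma^2\nabla\log p_\sigma(y),\tag{3}$$
where the $\beta_j(y)$ are the posterior weights. The *exact denoiser* averages these estimates:
$$D(w)=\frac1{n_p}\sum_iP_i^T\hat x(P_iw).\tag{4}$$

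### 3.2. From frozen to exact weights

With frozen weights, (4) is a symmetric matrix with spectrum in $(0,1)$, and Theorem 1 applies [1]. With exact weights, $D=\nabla\psi$ for
$$\psi(w)=\tfrac12\|w\|^2+\frac{\sigma^2}{n_p}\sum_i\log p_\sigma(P_iw).$$
The Jacobian of (3) is the posterior covariance divided by $\sigma^2$. It therefore dominates $\sum_j\beta_jC_j(C_j+\sigma^2I)^{-1}$, so $D'\succeq c_0I$ for some $c_0>0$ independent of the image size. As in [3], the function $\phi=\psi^*-\frac12\|\cdot\|^2$ satisfies
$$D=\operatorname{prox}_\phi,\qquad \nabla^2\phi(D(w))=D'(w)^{-1}-I.\tag{5}$$
At a fixed point of (1), we have $x=v$, $\nabla f(x)=\rho u$ and $\nabla\phi(x)=-u$. Thus $x$ is stationary for the cost
$$\mathcal E=f+\rho\phi .$$

Since $p_\sigma$ has Gaussian decay, $\psi(w)\le\frac{1-c}2\|w\|^2+C$ for some $c\in(0,1)$, and $\phi$ is coercive. If $D$ is $1$-Lipschitz, then $\phi$ is also convex by (5). Hence *a non-expansive exact GMM denoiser always gives convergence*.

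## 4. Universality of the PnP-ADMM algorithm

An *automaton* has an alphabet $\mathcal A=\{0,1\}^J$ and a rule $\Phi:\mathcal A^9\to\mathcal A$ with $\Phi(0,\dots,0)=0$. The rule acts simultaneously on all $3\times3$ neighbourhoods of an $n\times n$ torus. A configuration $c=c^{(0)}$ thus produces $c^{(1)},c^{(2)},\dots$, and it *dies* if some $c^{(t)}$ is zero.

The construction uses a large even integer $q$ and the quantities
$$\ell=\lceil\log q\rceil,\qquad S=2^{\ell^2},\qquad m=q^{-5/4},\qquad \gamma=q^{-5},\qquad T=q^6/2.$$
Asymptotic notation refers to $q\to\infty$. Its constants may depend on the automaton, $R$ and $h$, but not on $n$, $c$, $B$, $M$ or the iteration number. A quantity is *negligible* if it is $O(q^{-A})$ for every $A$.

### 4.1. Analysis of the GMM-based denoiser

A *factor* is a function of a patch of the form
$$U=N\log F,\qquad F(y)=1+\sum_j\kappa_j\exp\bigl(-\tfrac12y^T\Lambda_jy\bigr),$$
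where the sum is finite, $N>0$ is rational, $\kappa_j>0$ and $\Lambda_j\succ0$. A matrix $K$ is a *budget* for $U$ if $N\Lambda_j\preceq K$ for all $j$. The next two lemmas are proved in the Appendix.

**Lemma 1.** *(i) A factor with budget $K$ satisfies, everywhere,*
$$\nabla^2U\preceq2\|K\|\log F(0)\,I,\qquad\|\nabla U\|^2\le2N\|K\|\log F(0).$$
*(ii) Let finitely many factors $U_i$ have budgets $K_i$, and let $\sum_iK_i\prec W_0\prec I$. Then $W_0y+\sum_i\nabla U_i(y)$ is the estimate (3) of a GMM, with rational $\sigma^2$. Small changes in the parameters of this GMM cause uniformly small changes in the Jacobian of (3).*

Say that two functions *match* on a set if their gradients and Hessians differ negligibly there. Although our mixtures have zero means, a coordinate held near $S$ can play the role of a mean.

**Lemma 2.** *Let $\xi$ be a group of orthonormal patch coordinates, $s$ one further coordinate, and $E$ the projector onto $(\xi,s)$. Let $\mathcal T$ be a bounded set of patches on which $\|\xi\|=O(\ell)$ and $|s-S|\le1$. For rational $N\in(0,1]$, the following factors $N\log F$ exist, with $\log F(0)=O(\ell^2)$.*

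*(i) Suppose that $\xi=(\xi_1,\tau)\in\mathbb R^2$, with $\xi_1=O(1)$ on $\mathcal T$, and let $\tau_0=O(\ell)$. There is a factor with budget $2NE+S^{-1}I$ which, on $\mathcal T$, matches $N\xi_1^2/2$ where $|\tau-\tau_0|\le1$ and matches $0$ where $|\tau-\tau_0|\ge4\ell-1$.*

*(ii) Let $g(\xi)=O(1)$ be a Borel function. Suppose that, around each point of $\mathcal T$, it is affine with gradient $O(1)$ on the open ball of radius $1/q$. There is a factor with budget $3Nq^3I$ which matches $Ng$ on $\mathcal T$.*

### 4.2. Oscillators

Define
$$\omega_1=e^{2\pi\mathrm i/q},\qquad\omega_j=\omega_1e^{2\pi\mathrm i/q^j}\quad(2\le j\le6),\qquad\nu_j=\frac{(1-\gamma)\omega_j-1}{h}.$$
All six frequencies satisfy $\omega_j^{2T}=1$. Together they form a clock:
$$2T\nmid k\quad\Longrightarrow\quad\max_j\operatorname{dist}\bigl(\omega_j^k,[0,1]\bigr)\ge\sin(2\pi/q).\tag{6}$$
Indeed, if $q^{j-1}$ is the largest power of $q$ dividing $k$, then $\omega_j^k$ is a $q$-th root of unity other than $1$.

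**Lemma 3.** *For large $q$ there are $\theta\sim2\pi/(hq)$, $m_j\in(m,m+2q^{-3/2})$ and $\mu_j\sim m$ with the following property. Put*
$$e_0=(\cos\theta,-\sin\theta)^T,\qquad e_1=(\sin\theta,\cos\theta)^T,$$
$$W_j=\operatorname{diag}(1+\mu_j,m_j),\qquad G_j=e_0e_0^T(2W_j-I)-W_j.$$
*Then there are real-linear maps $z_j:\mathbb R^2\to\mathbb C$ such that $z_j\circ G_j=\nu_jz_j$, $z_j(e_1)=\nu_j/|\nu_j|$, and $z_j(a,b)\to-a+\mathrm ib$.*

**Proof:** Write $\Delta=(1+\mu_j-m_j)\sin^2\theta$. Direct calculation gives
$$\operatorname{tr}G_j=\mu_j-m_j-2\Delta,\qquad\det G_j=\Delta-m_j\mu_j.$$
The eigenvalues are therefore $\nu_j$ and $\bar\nu_j$ provided that
$$\mu_j=\frac{m_j+2\operatorname{Re}\nu_j+2|\nu_j|^2}{1-2m_j},\qquad\sin^2\theta=\frac{|\nu_j|^2+m_j\mu_j}{1+\mu_j-m_j}.\tag{7}$$
Use the first equation to define $\mu_j$ in terms of $m_j$. Since $\nu_j=2\pi\mathrm i/(hq)+O(q^{-2})$, we obtain $\mu_j=m_j+O(q^{-2})$. The right side of the second equation is then $(2\pi/(hq))^2+m_j^2+O(q^{-3})$. Choose
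$$\sin^2\theta=(2\pi/(hq))^2+(m+q^{-3/2})^2.$$
As $mq^{-3/2}\gg q^{-3}$, the intermediate value theorem gives a solution $m_j$ in the stated interval.

Finally, $m=o(\theta)$ implies $G_j/\theta\to\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. This limit has simple eigenvalues, and $(-1,\mathrm i)$ is a left eigenvector for $\mathrm i$. Since $\nu_j/|\nu_j|\to\mathrm i$, the normalized left eigenvector $z_j$ converges to it. $\blacksquare$

### 4.3. Simulation proof

**Theorem 2.** *Let $3\le\operatorname{rank}R<L$, $h\in(0,2)$ and $\varepsilon>0$. Fix an automaton and put $d=12J$. There exist a GMM on $(4d-1)\times(4d-1)\times L$ patches, a variance $\sigma^2$, and one $d\times d\times L$ block for each symbol, all rational, together with $\eta>0$ and an integer $T\ge1$, for which the following holds.*

*Let $\rho\ge1/\eta$ and $\lambda/\rho\ge1/\eta$. For $n\ge4$ and any configuration $c$, let $Z$ be the scene obtained by replacing each symbol with its block. Let $B$ and $M$ be as in Section 2, and let the entries of $N_h,N_m,v^{(0)},u^{(0)}$ have modulus at most $\eta$. Then:*

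*(a) $D$ is $(1+\varepsilon)$-Lipschitz. The Hessian of $\mathcal E$ lies everywhere between two positive multiples of $I$, independent of $n,c,B,M$.*

*(b) For each $t\ge1$ there are fixed indices $k,k'\in(tT,(t+1)T]$ such that rounding fixed coordinates of $(x^{(k')}-x^{(k)})/2$, in an orthonormal spectral basis, gives $c^{(t)}$.*

*(c) The sequence $x^{(k)}$ converges if and only if $c$ dies. Its limit is then the minimizer of $\mathcal E$.*

*The same conclusions hold for all sufficiently close GMM parameters.*

**Proof:** We encode bits as amplitudes of oscillations, build a denoiser that drives these amplitudes, and show that the iterates follow the encoding.

*Step 1: coordinates and scene.* Choose a unit vector $e_0\in\ker R$ and orthonormal vectors $e_1,e_2,e_3\perp\ker R$. In the plane of $e_0,e_1$, use the orthonormal coordinates $(a,b)$ in which these vectors are as in Lemma 3. Call the coordinate $\tau$ along $e_2$ the *tag*, and the coordinate $s$ along $e_3$ the *bias*. The orthogonal projector $\Pi$ onto $\ker R$ preserves the plane and acts on it as $e_0e_0^T$.

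Give the $12J$ columns of a block the distinct *roles* $(r,l,j)$. Here $r\in\{0,1\}$ is a register, $l\le J$ a bit, and $j\le6$ a frequency. Assign a distinct multiple $\tau_0=O(\ell)$ of $4\ell$ to each pair consisting of a symbol and a position in a block.

A pixel's *offset* $o$ is bit $l$ of its block's symbol if $r=0$, and is zero if $r=1$. Thus $\tau_0$ determines the pixel's position, role and offset. The scene value at that pixel is
$$|\nu_j|\,o\,e_1+\tfrac12\tau_0e_2+\tfrac12Se_3.\tag{8}$$

*Step 2: the code.* At time $k$, register $\lfloor k/T\rfloor\bmod2$ is *active*. A *coding image* at time $k$ is specified by a scene and by amplitudes $\zeta_{r,l}\in[0,1]$ for each block, with binary amplitudes in the active register. Its pixels satisfy
$$z_j(a,b)=\zeta_{r,l}\,\omega_j^k-o,\qquad\tau=\tau_0,\qquad s=S,$$
and their other coordinates vanish.

The patch centred at a pixel contains that pixel's block and the eight neighbouring blocks. Their active registers form a pattern $\pi\in\mathcal A^9$. Define the target $\hat\zeta$ of the central block to be the central symbol of $\pi$ in the active register, and $\Phi(\pi)$ in the other register. The *drive* of the central pixel, of role $(r,l,j)$, is the vector $\mathbf g$ in the $(a,b)$ plane determined by
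$$h\,z_j\bigl((2\Pi-I)\mathbf g\bigr)=\hat\zeta_{r,l}\,\omega_j^{k+1}.\tag{9}$$
It is $O(1)$, and it vanishes when $\pi=0$.

Measure the distance between patches by the largest Euclidean distance between corresponding pixels. We claim that *two coding patches with different drives are at least $6/q$ apart*.

This is clear if their tags differ. Otherwise their roles and offsets agree. If their times are congruent modulo $2T$, their patterns must differ, and the distance is at least $1-o(1)$. Suppose that the times are not congruent. At least one pattern is nonzero, so one patch contains an amplitude equal to $1$, carried at all six frequencies. By (6), the distance is at least $(1-o(1))\sin(2\pi/q)>6/q$. This proves the claim.

Let $\xi$ collect the coordinates $a,b,\tau$ of all pixels in a patch. At distance less than $3/q$ in these coordinates from a coding patch with drive $\mathbf g$, define $g(\xi)$ as the inner product of $\mathbf g$ with the central pixel. Put $g=0$ elsewhere. The claim makes $g$ well defined. It satisfies the hypotheses of Lemma 2(ii) on the set $\mathcal T$ of patches within $2/q$ of a coding patch.

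*Step 3: the mixture.* Let $W_0$ act on each pixel as $\operatorname{diag}(1-m,m)$ on $(a,b)$, and as $\frac12I$ on the other coordinates. Apply Lemma 2, with $s$ the bias of the central pixel, to obtain these factors:

- For each tag value $\tau_0$, with frequency index $j$, take two factors of type (i) on the central pixel. One has $\xi_1=a$ and $N=n_p(\mu_j+m)$. The other has $\xi_1=b$ and $N=n_p(m_j-m)$. Round these values of $N$ to positive rationals with negligible error.
- Take one factor of type (ii), for the function $g$, with $N=n_p\gamma$.

The number of factors is independent of $q$. Their total budget is diagonal, with entries $O(m)$. On the $b$ coordinates it is only $O(q^{-3/2})=o(m)$. It is therefore strictly below $W_0$, and Lemma 1(ii) supplies a GMM.

By Lemma 1(i) and (4), its denoiser satisfies, for every $w$,
$$0\prec D'(w)\preceq W_0+O(m\ell^2)I,\qquad\|D(w)-W_0w\|_\infty=O(m\ell).\tag{10}$$
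Let $W$ act on a pixel of frequency index $j$ as $W_j$ on $(a,b)$, and as $\frac12I$ elsewhere. Within pixelwise distance $2/q$ of a coding image with drives $\mathbf g$, Lemma 2 gives
$$D(w)=Ww+\gamma\mathbf g,\tag{11}$$
up to an error whose value and derivative are negligible in the sup norm.

*Step 4: proof of (a).* The Lipschitz bound follows from (10) for large $q$. Also, for $\beta=Cm\ell^2$ with a suitable constant $C$, we have $D'\preceq\overline W$. Here $\overline W$ acts as $\operatorname{diag}(1+\beta,\beta)$ on $(a,b)$ and as $\frac34I$ elsewhere. By (5),
$$\rho^{-1}\nabla^2\mathcal E\succeq\overline W^{-1}-I+(\lambda/\rho)R^TR,\tag{12}$$
where the right side acts pixel by pixel. Now
$$e_0^T(\overline W^{-1}-I)e_0=\frac{\cos^2\theta}{1+\beta}+\frac{\sin^2\theta}{\beta}-1\ge\frac{\sin^2\theta}{\beta}-\sin^2\theta-\beta>0,$$
because $\sin^2\theta/\beta$ has order $q^{-3/4}\ell^{-2}$. The rest of $\ker R$ is orthogonal to the $(a,b)$ plane. Hence $\overline W^{-1}-I$ is positive definite on $\ker R$, and the right side of (12) is positive definite for all large $\lambda/\rho$. The upper bound on $\nabla^2\mathcal E$ follows from $D'\succeq c_0I$.

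*Step 5: tracking.* As $\lambda/\rho\to\infty$, we have $(I+(\lambda/\rho)R^TR)^{-1}\to\Pi$. The HS part of the Hessian of $f/\rho$ has sup-norm operator norm at most $1/\rho$. Since $\Pi Z=0$, a Neumann series shows that the affine map $\operatorname{prox}_{f/\rho}$ tends to $x\mapsto\Pi x+Z$ as $\eta\to0$, uniformly in $n,c,B,M$.

Choose $\eta$ after $q$, small enough that on $\|w\|_\infty=O(S)$,
$$\mathcal G(w)=w+h\bigl[(2\Pi-I)D(w)-\Pi w+Z\bigr]\tag{13}$$
up to an error with negligible value and derivative. We may also set $w^{(0)}=0$, with a negligible error in the first step.

Where (11) holds, equations (8), (9), (13) and Lemma 3 give the update
$$z_j+o\ \longmapsto\ (1-\gamma)\omega_j(z_j+o)+\gamma\hat\zeta_{r,l}\,\omega_j^{k+1},\tag{14}$$
again up to negligible errors. The remaining coordinates contract towards $\tau_0e_2+Se_3$ with ratio $1-h/2$.

Put $c^{(-1)}=0$. For $tT\le k<(t+1)T$, let $\bar w^{(k)}$ be the coding image whose active register holds $c^{(t)}$ and whose other register holds
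$$c^{(t+1)}+(1-\gamma)^{k-tT}\bigl(c^{(t-1)}-c^{(t+1)}\bigr).$$
These images obey (14) exactly, except when the active register changes. The defect at such a step is at most $(1-\gamma)^T\le e^{-q/2}$.

Let $\|\cdot\|_*$ be the maximum, over pixels, of $|z_j|$ and of the Euclidean norm of the remaining coordinates. Write $\delta_k=\|w^{(k)}-\bar w^{(k)}\|_*$.

Initially the tags and biases are incorrect, so we use (10) for the first $\ell^3$ steps. The $(a,b)$ coordinates of $w^{(0)}$ and $\bar w^{(0)}$ are both zero. As long as they remain $O(1)$, their update differs from (14) by $O(m\ell)$. By induction, their error during these steps is $O(m\ell^4)$. The error in the other coordinates after $k$ steps is $O\bigl((1-h/2)^kS+m\ell\bigr)$. Therefore
$$\delta_{\ell^3}=O(m\ell^4)=o(1/q).$$
Whenever $\delta_k\le1/q$, equation (11) applies, and $\delta_{k+1}$ is at most $(1-\gamma)\delta_k$ plus a negligible term. That term is below $\gamma/q$ for large $q$. Hence
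$$\delta_k\le1/q\qquad\text{for all }k\ge\ell^3.\tag{15}$$

*Step 6: proof of (b) and (c).* By (1),
$$x^{(k+1)}=D(w^{(k)})+\bigl(w^{(k+1)}-w^{(k)}\bigr)/h.$$
For $k\ge\ell^3$ the last term is $O(1/q)$ at each pixel. By (10), (15) and Lemma 3, the $a$ coordinate of $x^{(k+1)}$ is within $1/8$ of $o-\zeta_{r,l}\operatorname{Re}\omega_j^k$ when $q$ is large.

We have $\omega_1^{tT}=1$ and $\omega_1^{tT+q/2}=-1$. Thus, for $t\ge1$ and a pixel of role $(t\bmod2,\,l,\,1)$, the $a$ coordinate of
$$\tfrac12\bigl(x^{(tT+q/2+1)}-x^{(tT+1)}\bigr)\tag{16}$$
is within $1/8$ of bit $l$ of $c^{(t)}$ in that block. This proves (b). It also shows that $x^{(k)}$ is not Cauchy if $c$ never dies.

If $c$ dies, then $\bar w^{(k)}$ is eventually a constant image $\bar w$ with zero drive. By (15), the iterates eventually stay in the convex set $\|w-\bar w\|_*\le1/q$. On this set, (11) and (13) show that $\mathcal G$ has Lipschitz constant at most $1-\gamma/2$. The iterates therefore converge to a fixed point. Its $x$ component is stationary for $\mathcal E$, so it is the minimizer by (a).

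Finally, by Lemma 1(ii) and $D(0)=0$, sufficiently small changes of the GMM preserve the Jacobian bounds everywhere and the other estimates on $\|w\|_\infty=O(S)$. Small changes of the blocks can be absorbed into $N_h$ and $N_m$, after decreasing $\eta$. This gives rational parameters and the last assertion. $\blacksquare$

These instances lie outside the sufficient conditions recalled in Section 1. The function $f/\rho$ is steep across $\ker R$ and almost flat along it, and $D'$ has eigenvalues near zero. Freezing the weights of the same GMM restores convergence for every scene.

## 5. Application: deciding convergence in hyperspectral sharpening

Call a finite row of blocks an *object*. For $n$ at least $4$ and at least the length of the object, its *scene of size $n$* is obtained by padding it to $n\times n$ blocks with the block of the symbol $0$.

**Theorem 3.** *Fix a rational $R$ with $3\le\operatorname{rank}R<L$, a finite rational blur kernel of $\ell^1$ norm at most $1$, a subsampling factor, $h\in(0,2)$ and $\varepsilon>0$. There are a multiband GMM, blocks and parameters $\sigma^2,\lambda,\rho$, all rational and satisfying Theorem 2(a), such that the following holds for (1) started at zero.*

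*(a) Deciding convergence from rational observations $(Y_h,Y_m)$ is PSPACE-hard.*

*(b) It is undecidable whether the noiseless observations of a given object lead to convergence at every size. The objects for which they do are not even recursively enumerable.*

*(c) Some object leads to convergence at every size, and yet, for all large $n$, an iterate with index greater than $2^n$ is at distance more than $1/2$ from the limit.*

**Proof:** Fix a one-tape universal Turing machine $\mathsf U$ that simulates each fixed machine with linear space overhead. Define a second machine on a circular tape of $n$ cells, initially containing a word $\chi$ whose first cell is marked. It simulates $\mathsf U$ on $\chi$ and counts the simulated steps on a separate track. If $\mathsf U$ halts within $n$ cells and $2^n$ steps, the second machine loops forever. Otherwise it erases the tape and halts.

Represent this machine by an automaton that acts along rows. A cell records a tape symbol and, if the head is present, the machine's state. The symbol $0$ is a blank without a head, and the head disappears on halting. Apply Theorem 2 to this automaton. For the object encoding $\chi$,
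$$\text{(1) fails to converge at size }n\iff\mathsf U\text{ halts on }\chi\text{ within }n\text{ cells and }2^n\text{ steps}.$$

For (a), take a language in PSPACE and a polynomial-space machine that halts on its members and loops on other words. A halting computation in space $s$ takes $2^{O(s)}$ steps. A polynomially large $n$ therefore reduces membership to non-convergence, and the observations are computable in polynomial time. The claim follows because PSPACE is closed under complement.

For (b), convergence holds at every size exactly when $\mathsf U$ never halts on $\chi$. Such words are not recursively enumerable.

For (c), choose $\chi$ on which $\mathsf U$ loops in bounded space. For large $n$ the automaton survives at least $2^n$ steps before dying. By (16), two later iterates are at least $7/4$ apart, so one of them is more than $1/2$ from the limit. $\blacksquare$

By (b), any sound formal system with recursively enumerable proofs fails to prove some true convergence guarantee for this single denoiser. By (c), the condition number of $\mathcal E$ does not control the running time of ADMM. Gradient descent on the same cost converges linearly, at a rate independent of $n$.

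## 6. Conclusion

The weights were frozen in [1] because the exact GMM denoiser can be expansive. We have shown how much can happen once they are released. Lipschitz constant $1$ guarantees convergence, whereas every larger bound admits mixtures for which PnP-ADMM performs universal computation. Identifying the cost function, and even proving it strongly convex, does not settle convergence.

These are worst-case results. The mixtures are engineered and very large, the MS data are weighted heavily, and undecidability concerns unbounded image sizes. We use joint multiband patches without mean removal, and the two-block form of ADMM. The single-band patches and three-term splitting used in the experiments of [1] are not covered, nor is a single panchromatic guide. We also leave open whether convergence for *all* observations is a decidable property of a mixture.

## Appendix: Proofs of Lemmas 1 and 2

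**Lemma 1.** Include the constant term of $F$ by setting $\kappa_0=1$ and $\Lambda_0=0$. Put $Q_j=\frac12y^T\Lambda_jy$ and $\beta_j=\kappa_je^{-Q_j}/F(y)$. Jensen's inequality and $F\ge1$ give
$$\sum_j\beta_jQ_j=\sum_j\beta_j\log\frac{\kappa_j}{\beta_jF(y)}\le\log\frac{F(0)}{F(y)}\le\log F(0).$$
Part (i) now follows from $\|\Lambda_jy\|^2\le2\|\Lambda_j\|Q_j$ and
$$\nabla\log F=-\sum_j\beta_j\Lambda_jy,\qquad\nabla^2\log F\preceq\sum_j\beta_j(\Lambda_jy)(\Lambda_jy)^T.$$

For (ii), write $U_i=N_i\log F_i$ and $A=I-W_0$. Choose a rational $\sigma^2$ such that every $N_i/\sigma^2$ is an integer, and define
$$p_\sigma(y)\propto e^{-y^TAy/(2\sigma^2)}\prod_iF_i(y)^{N_i/\sigma^2}.$$
Expanding the product gives a finite positive combination of terms $e^{-y^TA'y/(2\sigma^2)}$, with
$$0\prec A\preceq A'\preceq A+\sum_iK_i\prec I.$$
Each term is proportional to $\mathcal N(0,C+\sigma^2I)$, where $C=\sigma^2\bigl((A')^{-1}-I\bigr)\succ0$. Equation (3) gives the required estimate.

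The term $A'=A$ has a strictly larger covariance than every other term. For parameters in a small neighbourhood, the other posterior weights therefore have uniform Gaussian decay in $y$. The Jacobian tends uniformly at infinity to the Wiener matrix of this dominant term. On compact sets it depends continuously on the parameters. Together these facts prove the last claim. $\blacksquare$

**Lemma 2.** Consider first the continuous mixture
$$F=1+SH,\qquad H(\xi,s)=\int_\Omega e^{g(x)}\,\mathcal N\bigl(\xi;\,sx/S,\,\delta^2I\bigr)\,dx.$$
For (i), take $g(x)=x_1^2/4$, $\delta=1$ and $\Omega=[-\ell,\ell]\times[\tau_0-\ell,\tau_0+\ell]$. For (ii), take the given $g$, $\delta^2=q^{-3}$, and a centred ball $\Omega$ of radius $O(\ell)$ containing all the balls in the statement.

In both cases $\int_\Omega e^g\le q^{O(1)}e^{\ell^2/4}$, so $\log F(0)=O(\ell^2)$. Each integrand is a positive multiple of $e^{-y^T\Lambda y/2}$, where $0\preceq\Lambda\preceq2\delta^{-2}E$.

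On $\mathcal T$, the difference $H(\xi,s)-H(\xi,S)$ and its first two derivatives are at most $q^{O(1)}e^{\ell^2/4}/S$. This is negligible because $\log2>1/4$.

In case (i) with $|\tau-\tau_0|\le1$, extend the integral defining $H(\xi,S)$ to all of $\mathbb R^2$. This changes its value and first two derivatives by $O(e^{-c\ell^2})$, for some $c>0$. The resulting integral is $\sqrt2\,e^{\xi_1^2/2}$.

In case (ii), replace $g$ by its local affine expression and integrate over the whole space. Only points at distance at least $1/q=\delta\sqrt q$ are affected. The value and first two derivatives therefore change by at most $q^{O(1)}e^{-cq}$. The resulting integral is $\exp\bigl(g(\xi)+\delta^2\|\nabla g\|^2/2\bigr)$.

In these two situations $H$ is bounded below by a positive constant, and its first two derivatives are $O(1)$. Thus $\log(1+SH)$ matches $\log H$, which gives the desired matches.

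In case (i) with $|\tau-\tau_0|\ge4\ell-1$, every centre $sx/S$ is at least $2\ell$ from $\xi$. Then $SH$ and its first two derivatives are at most $q^{O(1)}Se^{\ell^2/4-2\ell^2}$, which is negligible.

Finally, replace the measure $e^gdx$ on $\Omega$ by a finitely supported positive measure of the same mass. Add a small positive multiple of $I$ to each $\Lambda$. Both changes can be made arbitrarily small in $C^2$ on the bounded set $\mathcal T$, and neither alters $F(0)$. The result is a factor with the stated budget. $\blacksquare$
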